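# When Is Every Policy a Good Experiment? Learning Peer Influence Probabilities from Random Action Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that intervenes on the edges of a social network wants many adoptions, and it also wants accurate estimates of all peer influence probabilities. These goals conflict when every edge is available in every round. In practice, however, the platform selects $k$ edges from a random pool of $n$. We ask how much the *worst* selection policy can then harm estimation. For any log-concave distribution of $d$-dimensional edge contexts, we show that one estimator attains squared error $O((d+(n/k)^2)/(kT))$ after $T$ rounds under every adaptive policy, without knowing the policy. If $n/k=o(\sqrt d)$, the best and worst policies have the same minimax error to first order, and this threshold is sharp. We also determine the minimax Pareto frontier between regret and error for every pool size, up to universal constants and after a polynomial burn-in. Ridge regression does not have these guarantees: its squared error can be of order $d(n/k)^2/(kT)$. The guarantee for all policies extends to finite networks, including pools formed by the neighbors of a random node.

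## 1 Introduction

When a platform shows one user's action to a friend, it may gain an adoption, and it learns something about the influence along that edge. A policy that pursues adoptions shows mostly strong edges, so it may learn little about weak ones. Faruk, Shahverdikondori and Zheleva [1] formalized this tension in a linear bandit with $k$ edge interventions per round. For a fixed action set, they showed that regret of order $T^{2\beta}$ corresponds to a network-wide root mean squared error (RMSE) of order $T^{-\beta}$.

Their experiments use a different protocol. Each round offers either 200 random edges, as a proxy for the full edge set, or the edges of one random node. Such pools limit how well a policy can explore. They also limit how biased its sample can be, because it must keep $k$ of the $n$ edges it is offered. This suggests reversing the usual question and asking how bad an experiment a policy can be.

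In this paper, we answer that question for log-concave contexts in terms of the *selectivity* $\rho=n/k$. Uniform selection gives squared error of order $d/(kT)$. A selective policy can reduce the information in one direction by a factor of $\rho^2$, so the standard analysis through the smallest eigenvalue gives $d\rho^2/(kT)$. The correct order is
$$\frac{d+\rho^2}{kT}.$$
The reason is that selectivity is shared among directions. Shrinking $m$ directions at once reduces the information in a typical one by only about $\rho^{2/m}$. We derive this from the recent solution of Bourgain's slicing problem.

**Key idea and highlights.** Our contributions are as follows.

- We prove the bound $(d+\rho^2)/(kT)$ for all policies simultaneously, using an estimator that reads only the selected contexts and their rewards.
- We identify the threshold $\rho\asymp\sqrt d$. Well below it, no policy has a first-order advantage in minimax RMSE over any other. Well above it, sublinear regret can cost an unbounded factor.
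- We determine the minimax regret–RMSE frontier jointly in $d,k,n,T$ and the regret budget.
- We show that ridge regression, the estimator used in [1], can pay the product $d\rho^2$.
- We extend the guarantee for all policies to finite networks with either pool type of [1].

## 2 Related Work

Trade-offs between reward and estimation were studied for finitely many arms by Erraqabi et al. [2] and by Simchi-Levi and Wang [3]. Faruk et al. [1] give the exponents in $T$ for top-$k$ linear bandits with a fixed action set. They leave varying pools and the dependence on $d$ and $k$ open. Ma, Cai and Wei [4] characterize the trade-off between regret and confidence-interval length, including its dimension dependence on the Euclidean ball. Their action sets are also fixed. Our frontier describes how the trade-off emerges as a random pool grows.

It is well known that random contexts provide exploration for free. Greedy algorithms succeed under smoothing [5], covariate diversity [6] and local anti-concentration [7]. Under a diversity condition, low regret is compatible with root-$T$ inference [8]. These analyses concern specific policies and control the smallest eigenvalue of the Gram matrix. We control its whole spectrum under every policy, which is what replaces a product by a sum. Our bound on the smallest eigenvalue alone is the familiar application of the Carbery–Wright inequality [9] from truncated statistics [10]. For the rest of the spectrum we use the slicing theorem [11] and the thin-shell theorem [12, 13].

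Adaptive sampling can inflate the squared error in a single direction by a factor of $d$ [14, 15]. Lin et al. [16] avoid this loss when only a few coordinates are adaptive. Our example against ridge regression adapts the mechanism of [14, 15] to selection from random pools. Our estimator is a variant of the decorrelating weights of Deshpande et al. [17], analyzed by a drift-plus-penalty argument [18]. Its weights stand in for the inverse covariance of the policy, which is used directly when the policy is known [19].

## 3 Problem Description

Edge contexts $x\in\mathbb R^d$ follow a distribution $\mu$ with a log-concave density, such as the uniform distribution on a convex body. Section 6 treats finite edge sets. We write $z=(1,x)$ and $D=d+1$. The influence probability of an edge is $p_\theta(x)=\theta^\top z$. The unknown $\theta$ lies in the set $\Theta(\mu)$ of parameters for which $p_\theta\in[0,1]$ almost surely.

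In round $t$, the agent receives a pool $\mathcal A_t$ of $n$ fresh independent draws from $\mu$. It selects $k\le n$ of them, $x_{t,1},\dots,x_{t,k}$, and observes conditionally independent rewards $r_{t,i}\sim\mathrm{Bernoulli}(p_\theta(x_{t,i}))$. A policy may be randomized and may depend arbitrarily on the pool and on the history $\mathcal F_{t-1}$. We set
$$\rho=n/k,\qquad N=kT.$$

**Regret.** $\mathrm{Regret}_T(\pi,\theta)$ is the expected sum over rounds of the total influence probability of the best $k$ edges in $\mathcal A_t$, minus that of the selected edges.

**RMSE.** As in [1], error is measured over all edges:
$$\mathrm{RMSE}_T=\mathbb E\,\|p_{\hat\theta}-p_\theta\|_{L^2(\mu)}.$$
Allowing non-affine estimates would not help, since projecting onto affine functions cannot increase the error.

The platform knows its edge contexts, and both objectives are invariant under affine changes of coordinates. Unless stated otherwise, we therefore take $\mu$ to be *isotropic*, with mean zero and identity covariance. Then $\mathrm{RMSE}_T=\mathbb E\|\hat\theta-\theta\|$. Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences.

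**Problem 1 (The price of selection).** *Determine the RMSE that can be guaranteed under every policy, and the smallest RMSE compatible with a regret budget $R$.*

## 4 Estimation-Regret Trade-Off

We first describe which samples a policy can produce, and then prove lower bounds. All proofs are in Appendix A.

Let $\nu_t$ be the law, given $\mathcal F_{t-1}$, of a uniformly chosen edge among those selected in round $t$. A policy cannot select more edges from a set $Q$ than the pool contains. Hence
$$\nu_t(Q)\le \tfrac1k\,\mathbb E|\mathcal A_t\cap Q|=\rho\,\mu(Q).\tag{1}$$

**Lemma 4.1 (Spectrum of a Selected Sample).** *Let $\nu\le\rho\mu$ be a probability measure. Let $S=\mathbb E_\nu zz^\top$, and let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $\mathbb E_\nu xx^\top$. There is a universal $c_0\in(0,1]$ such that:*

- *(a) $\lambda_{\min}(S)\ge c_0\rho^{-2}$, and $\lambda_1\cdots\lambda_m\ge c_0^m\rho^{-2}$ for every $m\le d$.*
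- *(b) $\operatorname{tr}S^{-1}\le d+12\sqrt{d\rho}+C\rho^2$.*
- *(c) For $0\le\varepsilon\le\frac12$, $\ \operatorname{tr}(S+\varepsilon I)^{-1}\le C\big(d+\max_{m\le d}\frac{m}{\varepsilon+\rho^{-2/m}}\big)$.*
- *(d) $\mathbb E_\nu\|z\|^2zz^\top\preceq BS$, where $B=Cd\log^2(e\rho)$.*

By (a), at most $2\log\rho/\log(1/\gamma)$ eigenvalues lie below $c_0\gamma$ for any $\gamma<1$, whatever the dimension. The slicing theorem is needed here. Conditioning $\mu$ on a small ball around the origin, (a) implies that its density there is at most $C^d$, which is that theorem.

Our first lower bound says that, when $\rho=o(d)$, even the best policy gains little over uniform selection.

**Theorem 4.2 (RMSE Lower Bound).** *If $\mu$ has bounded support, then*
$$\liminf_{T\to\infty}\ 4N\inf_{\pi,\hat\theta}\ \sup_{\theta\in\Theta(\mu)}\mathrm{RMSE}_T^2\ \ge\ d-4\sqrt{d\rho}.$$

The Pareto frontier is given by the function
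$$\Psi(R)=\frac dN+\max_{1\le m\le d}\ \frac{m}{R+N\rho^{-2/m}}.\tag{2}$$
The $m$-th term describes an instance in which the best edges are concentrated in $m$ directions. In each such direction, the pool supplies $N\rho^{-2/m}$ units of information for free, and regret buys $R$ more.

**Theorem 4.3 (RMSE–Regret Trade-Off).** *For each $d$ there are distributions $\mu_1,\dots,\mu_d$, each uniform on a convex polytope and with $\mu_1$ uniform on a box, such that the following holds for all $k\le n$ and $d^2\le R\le N$. If a policy has regret at most $R$ for all $\theta\in\Theta(\mu_m)$, then every estimator satisfies*
$$\sup_{\theta\in\Theta(\mu_m)}\mathrm{RMSE}_T^2\ \ge\ \frac{c\,m}{R+N\rho^{-2/m}}.$$
*For $\mu_1$, the left side is also at least $cd/N$. In particular, one of these distributions forces $\mathrm{RMSE}_T^2\ge c\Psi(R)$.*

For $R\le N/2$, Lemma A.1 gives the closed form
$$\Psi(R)\asymp
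\begin{cases}
\dfrac{d+\rho^2}{N}, & R\le N/\rho^2,\\[2ex]
\dfrac dN+\dfrac1R\min\Big\{d,\ \dfrac{2\log\rho}{\log(N/R)}\Big\}, & R> N/\rho^2.
\end{cases}\tag{3}$$
Thus the frontier is flat until the regret is a $\rho^{-2}$ fraction of all interventions. As $\rho\to\infty$, it becomes $d/R$.

**Remark 4.4 (Some regularity is necessary).** Let $d=1$, let $x$ be a fair bit, and let $n\ge4k$. Then regret at most $R$ forces $\mathrm{RMSE}_T^2\ge c/(1+R+Ne^{-n/8})$ (Appendix A.3). For discrete contexts, the price of selection can therefore be exponential in $n$.

## 5 Policy-Independent Estimation Framework

The framework wraps an arbitrary policy $\pi$. It has an optional exploration step and an estimator that never consults $\pi$.

### 5.1 Selection and Estimation

Let $\theta^\circ=(\frac12,0,\dots,0)$, and define
$$H_t=\frac1k\sum_i z_{t,i}z_{t,i}^\top,\qquad y_t=\frac1k\sum_i z_{t,i}\big(r_{t,i}-\tfrac12\big),\qquad S_t=\mathbb E[H_t\mid\mathcal F_{t-1}].$$
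The vector $S_t^{-1}y_t$ is an unbiased estimate of $\theta-\theta^\circ$. However, $S_t$ depends on the policy and can change abruptly from round to round. We replace $S_t^{-1}$ by a weight matrix $W_t$ that keeps the running average of $W_tH_t$ close to the identity.

**Algorithm 1.** *Input:* policy $\pi$, exploration rate $\varepsilon$, step size $\eta$.

1. Set $W_1=0\in\mathbb R^{D\times D}$.
2. For $t=1,\dots,T$:
   - With probability $\varepsilon$, select $k$ edges of $\mathcal A_t$ uniformly and hide the round from $\pi$. Otherwise, let $\pi$ play the round.
   - Observe the rewards and set $W_{t+1}=W_t+\eta(I-W_tH_t)$.
3. Return $\hat\theta=\theta^\circ+\frac1T\sum_{t=1}^TW_ty_t$.

The estimator uses $O(kd^2)$ operations per round. With $\varepsilon=0$, it can be run afterwards on an existing log.

**Lemma 5.1 (Estimation Error).** *Suppose that, almost surely for all $t$, we have $S_t\succ0$, $\operatorname{tr}S_t^{-1}\le\tau$ and $\mathbb E[H_t^2\mid\mathcal F_{t-1}]\preceq BS_t$. If $0<\eta\le1/(4B)$, then*
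$$\mathbb E\|\hat\theta-\theta\|^2\le\frac{\tau}{4N}\cdot\frac{1+2\eta B}{1-2\eta B}\Big(1+\frac1\eta\sqrt{\frac{k\tau}{T}}\Big)^2 .$$
*In particular, the right side is at most $3\tau/N$ when $\eta=1/(4B)$ and $T\ge16kB^2\tau$.*

### 5.2 Guarantees

In this subsection, $B=Cd\log^2(e\rho)$ is the quantity from Lemma 4.1.

**Theorem 5.2 (Every Policy Is a Good Experiment).** *Let $\mu$ be log-concave, and run Algorithm 1 with $\varepsilon=0$.*

*(i) If $\eta=1/(4B)$ and $T\ge CkB^2(d+\rho^2)$, then for every policy and every $\theta\in\Theta(\mu)$,*
$$\mathrm{RMSE}_T^2\le C\,\frac{d+\rho^2}{N}.$$

*(ii) If $\eta=T^{-1/4}$, then*
$$\limsup_{T\to\infty}\ 4N\sup_{\pi}\sup_{\theta\in\Theta(\mu)}\mathrm{RMSE}_T^2\le d+12\sqrt{d\rho}+C\rho^2 .$$

**Theorem 5.3 (Achievability of the Pareto Frontier).** *Let $\mu$ be log-concave and let $32k^2DB^2\le R\le N$. For every policy $\pi$ and every $\theta\in\Theta(\mu)$, Algorithm 1 with $\varepsilon=R/(2N)$ and $\eta=1/(4B)$ satisfies*
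$$\mathrm{Regret}_T\le\mathrm{Regret}_T(\pi,\theta)+R/2,\qquad \mathrm{RMSE}_T^2\le C\,\Psi(R).$$

**Proof Sketch.** By (1), Lemma 4.1 applies in every round, whatever the history. Lemma 5.1 turns its trace bounds into error bounds. Uniform exploration adds $\varepsilon I$ to $S_t$, which repairs the few small eigenvalues at a regret cost of at most $\varepsilon N$. ∎

Theorems 4.3 and 5.3 show that $\Psi(R)$ is the minimax frontier over log-concave distributions, up to universal constants. This holds for every budget $R\le N$ above both the burn-in $32k^2DB^2$ and twice the minimax regret.

To compare with [1], fix $d$ and $k$, and take $n=\lceil T^\alpha\rceil$ with $\alpha>0$. Optimistic semi-bandit algorithms [20] have regret $\tilde O(\sqrt T)$ here, since all offered contexts have norm $O(\log T)$ with probability $1-1/T$. For $\beta\in(\frac14,\frac12]$, the optimal RMSE at regret $T^{2\beta}$ is therefore
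$$\Theta\big(T^{-\max\{\beta,\ 1/2-\alpha\}}\big).$$
The fixed-action curve $T^{-\beta}$ is recovered over this whole range exactly when $\alpha\ge1/4$.

We can now compare the worst policy with the best. Let $\mathcal M_T(\pi)=\inf_{\hat\theta}\sup_\theta\mathrm{RMSE}_T^2$, and define
$$\Gamma(\mu)=\limsup_{T\to\infty}\frac{\sup_\pi\mathcal M_T(\pi)}{\inf_\pi\mathcal M_T(\pi)} .$$

**Corollary 5.4 (The $\sqrt d$ Threshold).** *If $\mu$ has bounded support and $\rho\le d/64$, then*
$$\Gamma(\mu)\le1+C\big(\sqrt{\rho/d}+\rho^2/d\big).$$
*For the uniform distribution on a cube and any $\rho$, we have $\Gamma(\mu)\ge c\rho^2/d$. Every policy with worst-case regret $o(T)$ incurs this loss.*

### 5.3 Why Not Ridge Regression?

Ridge regression returns $(\lambda I+\sum zz^\top)^{-1}\sum zr$, with sums over the selected edges. An adaptive policy can steer the noise from $d-1$ well-explored directions into the one poorly explored direction.

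**Theorem 5.5 (Ridge Regression Pays the Product).** *Let $d\ge2$ and $\rho\ge2$, let $\mu$ be uniform on a ball, and let $\theta=\theta^\circ$. There is a policy that changes its selection rule only once and under which ridge regression, with any fixed $\lambda>0$, satisfies*
$$\liminf_{T\to\infty}N\cdot\mathrm{RMSE}_T^2\ge c\,d\rho^2 .$$

On the same log, Algorithm 1 has squared error smaller by a factor of order $\min\{d,\rho^2\}$.

## 6 Finite Networks

We now consider a finite network and the two pool types used in the experiments of [1]. Let $G$ be any directed graph without loops, with $M\ge2$ edges and maximum total degree $\Delta$. Node attributes are drawn independently, once, from a log-concave density on $\mathbb R^{d/2}$. The context of an edge is the concatenation of the attributes of its endpoints. Let $\mu_G$ be the empirical distribution of the $M$ contexts. RMSE is measured under $\mu_G$, and Algorithm 1 runs in coordinates that make $\mu_G$ isotropic.

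Pools are independent and identically distributed over rounds, and every edge has the same probability of being offered. The agent selects $\min\{k,|\mathcal A_t|\}$ edges. Let $\bar k$ be the mean of this number, and set $\rho=\mathbb E|\mathcal A_t|/\bar k$. This covers both settings:

- *Network-based pools* are uniform $n$-subsets of the edges, and $\rho=n/k$.
- *Neighbor-based pools* are the outgoing edges of a uniform node, and $\rho$ is the average out-degree divided by $\bar k$.

**Theorem 6.1 (Finite Networks).** *Suppose $M\ge C\rho\Delta d^2\log M$. With probability at least $1-C\Delta d^2/M$ over the attributes, there are $\eta$ and $T_0$ such that Algorithm 1 with $\varepsilon=0$ satisfies*
$$\mathrm{RMSE}_T^2\le C\,\frac{d+\rho^2}{\bar kT}$$
*for every policy, every $\theta\in\Theta(\mu_G)$ and every $T\ge T_0$.*

The error bound depends on the average degree rather than on the largest one. Gaussian attributes are allowed, because probabilities need to lie in $[0,1]$ only on the $M$ actual edges.

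## 7 Conclusion and Future Work

With log-concave contexts, a random pool confines the conflict between regret and estimation to logarithmically many directions in $n/k$. Selection adds at most order $(n/k)^2$ to the dimension in the error bound. When $n/k=o(\sqrt d)$, a platform can choose its policy for reward alone and lose nothing to first order in minimax RMSE.

These guarantees are for long horizons. We have not optimized the polynomial burn-in, and we do not claim that the datasets in [1] satisfy our assumptions. The shortest sufficient horizon remains open, as does the frontier for contexts with both discrete and continuous coordinates.

## References

[1] A. S. Faruk, M. Shahverdikondori, E. Zheleva. Learning peer influence probabilities with linear contextual bandits. KDD 2026. arXiv:2510.19119.

[2] A. Erraqabi, A. Lazaric, M. Valko, E. Brunskill, Y.-E. Liu. Trading off rewards and errors in multi-armed bandits. AISTATS 2017.

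[3] D. Simchi-Levi, C. Wang. Multi-armed bandit experimental design: Online decision-making and adaptive inference. AISTATS 2023.

[4] W. Ma, T. T. Cai, Y. Wei. Optimal regret–inference tradeoffs in bandits: A geometric characterization. arXiv:2612.06557.

[5] S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. NeurIPS 2018.

[6] H. Bastani, M. Bayati, K. Khosravi. Mostly exploration-free algorithms for contextual bandits. Management Science, 2021.

[7] S.-J. Kim, M.-h. Oh. Local anti-concentration class: Logarithmic regret for greedy linear contextual bandit. NeurIPS 2024.

[8] C. Duan, W. Ma, J. Jiang, D. Xia. Regret minimization and statistical inference in online decision making with high-dimensional covariates. Preprint, 2024.

[9] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett., 2001.

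[10] C. Daskalakis, T. Gouleakis, C. Tzamos, M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. FOCS 2018.

[11] B. Klartag, J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. Geom. Funct. Anal., 2025.

[12] B. Klartag, J. Lehec. Thin-shell bounds via parallel coupling. arXiv:2507.15495.

[13] Y. Chen, B. Klartag. Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307.

[14] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, M. J. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

[15] T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT 2023.

[16] L. Lin, M. Ying, S. Ghosh, K. Khamaru, C.-H. Zhang. Statistical limits of adaptive linear models: Low-dimensional estimation and inference. NeurIPS 2023.

[17] Y. Deshpande, L. Mackey, V. Syrgkanis, M. Taddy. Accurate inference for adaptive linear models. ICML 2018.

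[18] M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems.* Morgan & Claypool, 2010.

[19] G. Neu, J. Olkhovskaya. Efficient and robust algorithms for adversarial linear contextual bandits. COLT 2020.

[20] K. Takemura et al. Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions. AAAI 2021.

[21] M. Fradelizi. Sections of convex bodies through their centroid. Arch. Math., 1997.

[22] C. Borell. Convex measures on locally convex spaces. Ark. Mat., 1974.

[23] S. Yu. Efroimovich. Information contained in a sequence of observations. Problems of Information Transmission, 1979.

[24] A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. Information and Control, 1959.

[25] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: A survey of some recent advances. ESAIM Probab. Stat., 2005.

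## Appendix A: Omitted Proofs

We use four facts about an isotropic log-concave vector $x\in\mathbb R^m$. They also apply to its orthogonal projections, which are again isotropic and log-concave.

- **(F1) Slicing** [11, 21]. The density of $x$ is at most $K^m$ everywhere, for a universal constant $K$.
- **(F2) Thin shell** [12; 13, Theorem 1.1]. $\mathbb E(\|x\|^2-m)^2\le8m$.
- **(F3) Small balls** [9]. If $f$ is affine and $\mathbb Ef(x)^2=1$, then $\mathbb P(|f(x)|\le s)\le Cs$.
- **(F4) Tails** [22]. For every seminorm $q$, $\mathbb P\big(q(x)>s(\mathbb Eq(x)^2)^{1/2}\big)\le Ce^{-cs}$.

The unit ball of $\mathbb R^m$ has volume $\omega_m\le(2\pi e/m)^{m/2}/\sqrt{\pi m}$, by Stirling's formula.

### A.1 Proof of Lemma 4.1

We begin with an elementary bound.

**Lemma A.1.** *Let $0\le\varepsilon\le\frac12$, $a=\log(1/\varepsilon)\in(0,\infty]$ and $L=2\log\rho$. Set $h(\varepsilon)=\rho^2$ if $L\le a$, and $h(\varepsilon)=\min\{d,L/a\}/\varepsilon$ otherwise.*

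*(i) If $m\le d$ and $\ell_1,\dots,\ell_m\ge0$ have sum at most $L$, then $\sum_{j\le m}(\varepsilon+e^{-\ell_j})^{-1}\le m+h(\varepsilon)$.*

*(ii) We have $\ h(\varepsilon)/4\le\max_{m\le d}\frac m{\varepsilon+\rho^{-2/m}}\le d+h(\varepsilon)$.*

*Proof.* (i) The $j$-th term is at most $e^{\min\{\ell_j,a\}}$, which settles the case $L=0$. Otherwise let $b=\min\{a,L\}$. By convexity, $e^y\le1+ye^b/b$ on $[0,b]$, so the sum is at most $m+Le^b/b$. This equals $m+\rho^2$ if $L\le a$, and $m+L/(a\varepsilon)$ otherwise. In the latter case the sum is also at most $d/\varepsilon$.

(ii) The upper bound is (i) with $\ell_j=L/m$. For the lower bound, take $m=1$ if $L\le a$. Otherwise take $m=\min\{d,\lfloor L/a\rfloor\}$, for which $\rho^{-2/m}\le\varepsilon$ and $2m\ge\min\{d,L/a\}$. ∎

Taking $\varepsilon=R/N$ in (ii) proves (3).

**Part (a).** We use only the following consequence of $\nu\le\rho\mu$:
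$$\text{if } Q=\{f\le0\}\text{ for a polynomial } f \text{ of degree}\le2\text{ and }\nu(Q)\ge\tfrac12,\quad\text{then }\mu(Q)\ge\tfrac1{8\rho}.\tag{4}$$
Let $u$ be a unit eigenvector for $\lambda_{\min}(S)$, and let $s>\lambda_{\min}(S)$. Markov's inequality gives $\nu((u^\top z)^2\le2s)\ge\frac12$. By (4) and (F3), $1/(8\rho)\le C\sqrt{2s}$. This proves the first claim, and it shows that all $\lambda_j$ are positive.

Let $u_1,\dots,u_d$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_d$, and let
$$Q=\Big\{x:\ \sum_{j\le m}(u_j^\top x)^2/\lambda_j\le2m\Big\}.$$
Again $\nu(Q)\ge\frac12$ by Markov's inequality. The set $Q$ is a cylinder over an $m$-dimensional ellipsoid. Applying (F1) to the projection onto $u_1,\dots,u_m$ gives
$$\frac1{8\rho}\le\mu(Q)\le K^m\omega_m(2m)^{m/2}\sqrt{\lambda_1\cdots\lambda_m}\le(4\pi eK^2)^{m/2}\sqrt{\lambda_1\cdots\lambda_m}.$$
This proves the second claim.

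**Part (c).** The matrix $\mathbb E_\nu xx^\top$ is a principal submatrix of $S$. Cauchy interlacing and part (a) give
$$\operatorname{tr}(S+\varepsilon I)^{-1}\le\frac1{\varepsilon+c_0\rho^{-2}}+\sum_{j\le d}\frac1{\varepsilon+\lambda_j}.\tag{5}$$
Set $\ell_j=\max\{0,\log(c_0/\lambda_j)\}$. The positive $\ell_j$ form an initial segment, so (a) gives $\sum_j\ell_j\le2\log\rho$. Since $\varepsilon+\lambda_j\ge c_0(\varepsilon+e^{-\ell_j})$, Lemma A.1(i) yields
$$\sum_{j\le m}\frac1{\varepsilon+\lambda_j}\le\frac{m+h(\varepsilon)}{c_0}\qquad(m\le d).\tag{6}$$
Part (c) follows from (5), (6) and Lemma A.1(ii). Taking $\varepsilon=0$, we also see that (4) alone implies
$$\operatorname{tr}S^{-1}\le C(d+\rho^2).\tag{7}$$

**Part (b).** Let $f=\sum_{j\le m}(u_j^\top x)^2$. By (F2),
$$|\lambda_1+\dots+\lambda_m-m|\le\big(\mathbb E_\nu(f-m)^2\big)^{1/2}\le\sqrt{8\rho m}.\tag{8}$$
Hence $\lambda_m\ge1-\sqrt{8\rho/m}$. For $m>32\rho$, this gives $1/\lambda_m\le1+2\sqrt{8\rho/m}$, so these indices contribute at most $d+4\sqrt{8\rho d}$ to (5) at $\varepsilon=0$. By (6), the remaining indices contribute at most $(32\rho+\rho^2)/c_0$. The first term of (5) is $\rho^2/c_0$. Adding the three bounds proves (b).

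**Part (d).** Fix a unit vector $u$ and $s\ge1$, and split according to whether $\|z\|^2\le s^2D$. Hölder's inequality and (F4) give
$$\begin{aligned}
\mathbb E_\nu\|z\|^2(u^\top z)^2
&\le s^2D\,u^\top Su+\rho\,(\mathbb E_\mu\|z\|^8)^{1/4}(\mathbb E_\mu(u^\top z)^8)^{1/4}\mu(\|z\|^2>s^2D)^{1/2}\\
&\le s^2D\,u^\top Su+C\rho De^{-cs}.
\end{aligned}$$
For $s=C'\log(e\rho)$ with $C'$ large, the last term is at most $Dc_0\rho^{-2}\le D\,u^\top Su$. ∎

### A.2 Proof of Theorem 4.2

The RMSE is an expected norm, so a lower bound on mean squared error would not suffice. We use the following consequence of Efroimovich's inequality [23], and include its proof.

**Lemma A.2.** *Suppose $p(x)=p_0(x)+\vartheta^\top\phi(x)$, where $\vartheta\in[-b,b]^m$, $\phi$ is bounded, and $p$ stays bounded away from $0$ and $1$. Draw the coordinates of $\vartheta$ independently with density $b^{-1}\cos^2(\pi y/(2b))$. For every policy and estimator,*
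$$(\mathbb E\|\hat\vartheta-\vartheta\|)^2\ge\frac{4^{-1/m}m^2}{\mathcal J},\qquad \mathcal J=\frac{\pi^2m}{b^2}+\mathbb E\sum_{t,i}\frac{\|\phi(x_{t,i})\|^2}{p(x_{t,i})(1-p(x_{t,i}))}.$$

*Proof.* The factors of the likelihood contributed by the pools and the policy do not depend on $\vartheta$. The gradient of the log posterior is therefore the prior score plus
$$\sum_{t,i}\phi(x_{t,i})\frac{r_{t,i}-p(x_{t,i})}{p(x_{t,i})(1-p(x_{t,i}))}.$$
Given $\vartheta$, these summands are martingale differences. The prior has Fisher information $\pi^2m/b^2$, so the expected Fisher information of the posterior is $\mathcal J$.

Stam's inequality [24] states that a density $f$ on $\mathbb R^m$ with $\int\|\nabla f\|^2/f=J$ has differential entropy at least $\frac m2\log(2\pi em/J)$. Applying it to the posterior and using Jensen's inequality,
$$\operatorname{Ent}(\vartheta\mid\text{data})\ge\tfrac m2\log(2\pi em/\mathcal J).$$

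Let $s=\mathbb E\|\hat\vartheta-\vartheta\|$, which we may assume finite. Entropy is at most cross-entropy against the density proportional to $e^{-m\|y\|/s}$. With Stirling's formula, this gives
$$\operatorname{Ent}(\vartheta\mid\text{data})\le\operatorname{Ent}(\vartheta-\hat\vartheta)\le m+\log\big(m!\,\omega_m(s/m)^m\big)\le\tfrac m2\log(2\pi es^2/m)+\log2 .$$
Comparing the two bounds proves the lemma. ∎

To prove the theorem, take $p_0=\frac12$, $\phi=z$ and $m=D$. Fix $0<\gamma<\frac12$, and choose $b$ so small that $|p-\frac12|\le\gamma$ on the support of $\mu$. By (1) and (8), every policy satisfies $\mathbb E\sum_{t,i}\|z_{t,i}\|^2\le N(D+\sqrt{8\rho d})$. Thus
$$\mathcal J\le\frac{\pi^2D}{b^2}+\frac{N(D+\sqrt{8\rho d})}{1/4-\gamma^2}.$$
Let $T\to\infty$ and then $\gamma\to0$. The limit inferior in the theorem is at least
$$\frac{4^{-1/D}D^2}{D+\sqrt{8\rho d}}\ge D-\sqrt{8\rho d}-\log4\ge d-4\sqrt{d\rho}.\qquad∎$$

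### A.3 Proof of Theorem 4.3

**The instances.** Let $\mu_m$ be uniform on
$$\{x:\ 0\le x_1\le1,\quad |x_j|\le x_1\text{ for }2\le j\le m,\quad |x_j|\le1\text{ for }j>m\}.$$
We work in these coordinates, which are not isotropic. Write $U=x_1$, so that $U^m$ is uniform on $[0,1]$.

Let $J=\{1\}$ if $m=1$, and $J=\{2,\dots,m\}$ otherwise. Then $m'=|J|\ge m/2$. Each $x_j$ with $j\in J$ is uncorrelated with all other coordinates. Its variance is $1/12$ if $m=1$ and $m/(3(m+2))$ otherwise. The squared $L^2(\mu_m)$ norm of an affine function is therefore at least $1/12$ of the sum of its squared coefficients in $J$.

For $\vartheta\in[-\frac1{6m},\frac1{6m}]^J$, set
$$p(x)=\tfrac34-g(x),\qquad g(x)=U/3-\vartheta^\top x_J .$$
Then $U/6\le g\le U/2$, so $p\in[\frac14,\frac34]$.

**Regret limits information.** In one pool, let $g_{(k)}$ and $U_{(k)}$ be the $k$-th smallest values of $g$ and $U$. The regret of the round is
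$$\sum_{\rm selected}(g-g_{(k)})+\sum_{\rm pool}(g_{(k)}-g)_+\ \ge\ \sum_{\rm selected}(g-g_{(k)})_+ .$$
Since $g_{(k)}\le U_{(k)}/2$, every edge in the pool satisfies $U\le6(g-g_{(k)})_++3U_{(k)}$. As $g\le\frac12$, it follows that
$$U^2\le36\,(g-g_{(k)})_++18\,U_{(k)}^2 .$$
The variable $U_{(k)}^m$ is the $k$-th smallest of $n$ uniforms. Its second moment is $\frac{k(k+1)}{(n+1)(n+2)}\le2\rho^{-2}$, so Jensen's inequality gives $\mathbb EU_{(k)}^2\le2\rho^{-2/m}$. Summing over the selected edges, for every $\vartheta$,
$$\mathbb E\sum_{t,i}U_{t,i}^2\le36\,(R+N\rho^{-2/m}).$$

**The error bound.** Apply Lemma A.2 with $\phi=x_J$. We have $\|\phi\|^2\le m'U^2$ and $p(1-p)\ge3/16$, so
$$\sup_\theta\mathrm{RMSE}_T^2\ge\frac1{48}\cdot\frac{m'}{36\pi^2m^2+192(R+N\rho^{-2/m})}.$$
Since $R\ge d^2\ge m^2$, this proves the first claim.

For the second claim, map $\mu_1$ affinely to the isotropic cube $[-\sqrt3,\sqrt3]^d$. Apply Lemma A.2 with $p_0=\frac12$, $\phi=x$ and $b=1/(8d)$. Then $p\in[\frac14,\frac34]$ and $\mathcal J\le64\pi^2d^3+16dN\le CdN$. This gives the bound $cd/N$. ∎

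**Proof of Remark 4.4.** Take $p(x)=\frac34-(\frac38-\vartheta)x$ with $|\vartheta|\le\frac18$. By Hoeffding's inequality, a pool contains fewer than $k$ zeros with probability at most $e^{-n/8}$. In every other pool, each selected edge with $x=1$ costs regret at least $\frac14$. The expected number of selected edges with $x=1$ is thus at most $4R+Ne^{-n/8}$. Now apply Lemma A.2 with $\phi=x$. ∎

### A.4 Proof of Lemma 5.1

Set $\delta=2\eta B\le\frac12$ and $\tau'=\tau(1+\delta)/(1-\delta)$. Define
$$a_t=\mathbb E\|W_t\|_F^2,\qquad v_t=\mathbb E\operatorname{tr}(W_tS_tW_t^\top).$$
From $S_t^2\preceq\mathbb E[H_t^2\mid\mathcal F_{t-1}]\preceq BS_t$ we get $S_t\preceq BI$, and hence $D\le B\tau$. We also have $S_t\succeq I/\tau$. Thus $a_t/\tau\le v_t\le Ba_t$.

**The weights.** The matrix $W_t$ is $\mathcal F_{t-1}$-measurable. Expanding the update gives
$$a_{t+1}\le a_t+2\eta\,(\mathbb E\operatorname{tr}W_t-v_t)+2\eta^2(D+Bv_t).$$
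Moreover,
$$2\operatorname{tr}W_t=2\langle W_tS_t^{1/2},S_t^{-1/2}\rangle_F\le\operatorname{tr}(W_tS_tW_t^\top)+\tau .$$
Combining these with $D\le B\tau$ yields
$$a_{t+1}\le a_t+\eta(1-\delta)(\tau'-v_t).\tag{9}$$
Since $a_1=0$, summing (9) gives $\sum_{t\le T}v_t\le T\tau'$. Substituting $v_t\ge a_t/\tau$ in (9) gives
$$a_{t+1}-\tau\tau'\le\big(1-\eta(1-\delta)/\tau\big)(a_t-\tau\tau').$$
The first factor on the right is nonnegative, because $\eta/\tau\le\eta B\le\frac14$. By induction, $a_{T+1}\le\tau\tau'$.

**The error.** The update telescopes to $\frac1T\sum_tW_tH_t=I-W_{T+1}/(\eta T)$. Therefore
$$\hat\theta-\theta=\frac1N\sum_{t,i}W_tz_{t,i}\big(r_{t,i}-p_\theta(x_{t,i})\big)-\frac{W_{T+1}(\theta-\theta^\circ)}{\eta T}.$$
The summands in the first term are martingale differences, and each reward has conditional variance at most $\frac14$. The first term thus has second moment at most $k\sum_tv_t/(4N^2)\le\tau'/(4N)$.

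Since $\|\theta-\theta^\circ\|=\|p_\theta-\frac12\|_{L^2(\mu)}\le\frac12$, the second term has second moment at most $\tau\tau'/(2\eta T)^2$. The triangle inequality in $L^2$ completes the proof. ∎

### A.5 Proofs of Theorems 5.2 and 5.3 and Corollary 5.4

By Cauchy–Schwarz, $H_t^2\preceq\frac1k\sum_i\|z_{t,i}\|^2z_{t,i}z_{t,i}^\top$. So (1) and Lemma 4.1(d) give $\mathbb E[H_t^2\mid\mathcal F_{t-1}]\preceq BS_t$ under every policy, with or without exploration.

**Theorem 5.2.** By Lemma 4.1(b), Lemma 5.1 applies with $\tau=d+12\sqrt{d\rho}+C\rho^2\le C'(d+\rho^2)$. This proves (i). For $\eta=T^{-1/4}$, both $\eta B$ and $\eta^{-1}\sqrt{k\tau/T}$ tend to zero, which proves (ii). ∎

**Theorem 5.3.** Exploration rounds cost at most $\varepsilon N=R/2$ in expectation. The policy $\pi$ sees an ordinary run, stopped at an independent time that is at most $T$. Regret is nonnegative in every round, so these rounds cost at most $\mathrm{Regret}_T(\pi,\theta)$.

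Let $S_t^\pi$ be the conditional second moment when $\pi$ plays round $t$. Then
$$S_t=(1-\varepsilon)S_t^\pi+\varepsilon I\succeq\tfrac12(S_t^\pi+\varepsilon I),\qquad S_t\succeq\varepsilon I .$$
By Lemma 4.1(c), we may take $\tau=\min\{CN\Psi(R),\,D/\varepsilon\}$. The assumption on $R$ gives $16kB^2\tau\le32k^2DB^2T/R\le T$. Lemma 5.1 now yields $\mathrm{RMSE}_T^2\le3\tau/N$. ∎

**Corollary 5.4.** For the upper bound, divide Theorem 5.2(ii) by Theorem 4.2 and use $d-4\sqrt{d\rho}\ge d/2$.

For the lower bound, uniform selection has $S_t=I$. By Lemma 5.1, it has $\mathcal M_T\le3D/N$ for large $T$. On the cube, Theorem 4.3 with $m=1$ shows that any policy with worst-case regret $o(T)$ has $\mathcal M_T\ge c\rho^2/N$ for large $T$. Such policies exist [20]. ∎

### A.6 Proof of Theorem 5.5

**A selection rule.** The isotropic ball has radius $\sqrt{d+2}$. For a unit vector $v$, let *rule $v$* select the $k$ contexts with the smallest $|v^\top x|$. By symmetry, the second moment of a selected $z$ is
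$$S(v)=\operatorname{diag}\big(1,\ a\,vv^\top+b\,(I-vv^\top)\big),$$
where $a\in(0,1]$ and $b$ do not depend on $v$. Given $v^\top x=y$, the orthogonal part of $x$ is uniform on a $(d-1)$-ball of squared radius $d+2-y^2$. Hence $b=(d+2-a)/(d+1)\in[1,\frac43]$.

We claim that $a\le24/\rho^2$. A density of variance one has maximum at least $1/\sqrt{12}$, so the density of $|v^\top x|$ at zero is at least $1/\sqrt3$. This density is log-concave, so its hazard rate is nondecreasing. Thus $|v^\top x|$ is stochastically dominated by $\sqrt3$ times a standard exponential. The $k$-th smallest of $n$ standard exponentials is distributed as $\sum_{i=0}^{k-1}E_i/(n-i)$, with $E_i$ independent standard exponentials. Its $L^2$ norm is at most $\sqrt2\,k/(n-k+1)\le2\sqrt2/\rho$, which proves the claim.

**The policy.** Use rule $e_1$ for the first $\lfloor T/2\rfloor$ rounds, and compute
$$\xi_1=N^{-1/2}\sum_{\text{first half}}x\,(r-\tfrac12).$$
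Let $u\perp e_1$ be a unit vector along the projection of $\xi_1$ onto $e_1^\perp$, and let $\varphi=\arcsin(1/\rho)$. In the remaining rounds, use rule $v=\cos(2\varphi)e_1+\sin(2\varphi)u$. Define $\xi_2$ from these rounds in the same way.

The vector $w=\cos\varphi\,e_1+\sin\varphi\,u$ bisects $e_1$ and $v$. So $(0,w)$ is an eigenvector of $\bar S=\frac12(S(e_1)+S(v))$, with eigenvalue
$$\kappa=a\cos^2\varphi+b\sin^2\varphi\le26/\rho^2 .$$

**The error.** By Chebyshev's inequality on each half, $N^{-1}(\lambda I+\sum zz^\top)-\bar S\to0$ in probability. We also have $\bar S\succeq aI$, and $N^{-1/2}\sum z(r-\frac12)$ is bounded in $L^2$. The ridge estimate therefore satisfies
$$\sqrt N\,(0,w)^\top(\hat\theta-\theta)=\kappa^{-1}w^\top(\xi_1+\xi_2)+o_{\mathbb P}(1).$$
By the central limit theorem, $\xi_1$ converges in law to $\mathcal N(0,\frac18\operatorname{diag}(a,b,\dots,b))$. The Paley–Zygmund inequality gives $\mathbb P(\chi^2_{d-1}\ge(d-1)/2)\ge1/12$. So with probability at least $1/24-o(1)$, both $e_1^\top\xi_1\ge0$ and $u^\top\xi_1\ge\sqrt{d-1}/4$.

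The rewards in the second half are fair coins that do not affect selection. Hence $w^\top\xi_2$ is symmetric given the first half. With probability at least $1/48-o(1)$, we conclude that
$$\kappa^{-1}w^\top(\xi_1+\xi_2)\ge\frac{\sqrt{d-1}}{4\rho\kappa}\ge\frac{\rho\sqrt{d-1}}{104}.$$
It follows that $\liminf\sqrt N\,\mathbb E\|\hat\theta-\theta\|\ge c\rho\sqrt d$. ∎

### A.7 Proof of Theorem 6.1

Let $\mu$ be the law of two independent attribute vectors, concatenated. It is log-concave, and we normalize it to be isotropic. Each edge shares an endpoint with at most $2\Delta-2$ others. Greedy coloring therefore partitions the edges into at most $2\Delta$ matchings. Within a matching, the contexts are independent draws from $\mu$.

**Quadratic sets.** The sets $Q$ in (4) form a class of VC dimension at most $V=(d+1)(d+2)/2$. We use the relative deviation inequality [25, Theorem 5.1] together with Sauer's lemma. For the empirical law $\mu_s$ of $s$ independent draws, it states that with probability at least $1-\delta$, all such $Q$ satisfy
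$$\mu_s(Q)-\mu(Q)\le2\sqrt{\mu_s(Q)A/s},\qquad A=V\log(2s+1)+\log(4/\delta).$$
This implies $s\mu_s(Q)\le2s\mu(Q)+4A$. Take $\delta=1/(2\Delta M)$ and sum over the matchings. With probability at least $1-1/M$, all such $Q$ satisfy
$$\mu_G(Q)\le2\mu(Q)+\frac{C\Delta d^2\log M}{M}\le2\mu(Q)+\frac1{4\rho}.\tag{10}$$

**Second moments.** Let $\Sigma_G=\mathbb E_{\mu_G}zz^\top$. Edges without a common endpoint have independent contexts, so (F4) gives
$$\mathbb E\|\Sigma_G-I\|_F^2\le\frac{2\Delta}M\,\mathbb E_\mu\|z\|^4\le\frac{C\Delta d^2}M .$$
By Markov's inequality, $\frac12I\preceq\Sigma_G\preceq2I$ with probability at least $1-C\Delta d^2/M$. Fix attributes for which this and (10) both hold.

**Selection.** Let $\nu_t(Q)$ be the conditional expected number of selected edges with context in $Q$, divided by $\bar k$. It is a probability measure. Every edge is offered with probability $\mathbb E|\mathcal A_t|/M$, so $\nu_t\le\rho\mu_G$.

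If $\nu_t(Q)\ge\frac12$, then $\mu_G(Q)\ge1/(2\rho)$, and (10) gives $\mu(Q)\ge1/(8\rho)$. Thus (4) holds for $\nu_t$, and (7) applies to $S_t=\mathbb E_{\nu_t}zz^\top$. In coordinates that make $\mu_G$ isotropic, the trace of the inverse second moment is
$$\operatorname{tr}(\Sigma_GS_t^{-1})\le2\operatorname{tr}S_t^{-1}\le C(d+\rho^2)=:\tau .$$

In those coordinates, normalize $H_t$ and $y_t$ by $\bar k$ instead of $k$. Then $H_t^2\preceq B_GH_t$ with $B_G=(k/\bar k)\max_e\|z_e\|^2$. The proof of Lemma 5.1 uses $k$ only as this normalizing constant, so it applies with $\bar k$ and $B_G$. The theorem follows with $\eta=1/(4B_G)$ and $T_0=16\bar kB_G^2\tau$. ∎
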